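# HARD THRESHOLDING PURSUIT: THE LENGTHS OF ITS CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sequence produced by Hard Thresholding Pursuit is eventually periodic, with period at most $\binom Ns\le(eN/s)^s$ by the pigeonhole principle. We ask which periods occur when the measurement matrix has a small restricted isometry constant. The symmetry of the iteration suggests that only 1 and 2 do. We show instead that, for any $\delta>0$, every integer up to $(N/(17s))^s$ is a period for some matrix with $\delta_{3s}\le\delta$, with the default step size and starting point. When $N$ exceeds a suitable power of $s$, every integer up to $N^{(1-\gamma)s}$ is a period even with the optimal number $O(s\ln(N/s))$ of measurements. Both statements hold for all step sizes above the known convergence threshold. Finally, for a typical Gaussian matrix and a sparsity level overestimated by one, arbitrarily small measurement errors produce every odd period up to a power of the number of measurements.

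**Key words.** compressive sensing, hard thresholding pursuit, periodic orbits, restricted isometry constants

**AMS subject classifications.** 65F10, 94A12, 37E15, 68Q05

## 1. Introduction.

Given $A\in\mathbb R^{m\times N}$, $\mathbf y\in\mathbb R^m$, a sparsity level $s$, and a step size $\mu>0$, the Hard Thresholding Pursuit algorithm of Foucart [3] iterates the scheme

$$S^{n+1}=\{\text{indices of the } s \text{ largest moduli in } \mathbf x^n+\mu A^*(\mathbf y-A\mathbf x^n)\},$$

$$\mathbf x^{n+1}=\operatorname{argmin}\{\|\mathbf y-A\mathbf z\|_2:\ \operatorname{supp}(\mathbf z)\subseteq S^{n+1}\}.$$

We call it HTP$^\mu$, or HTP for the default value $\mu=1$. It is usually analyzed through the restricted isometry constants

$$\delta_t(A)=\max_{|T|\le t}\|A_T^*A_T-I\|_{2\to2}.$$

Since there are finitely many supports, the sequence $(\mathbf x^n)$ is eventually periodic [3, Lemma 3.1]. Its least eventual period, which we simply call its period, is at most

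$$\binom Ns\le\Big(\frac{eN}{s}\Big)^s. \tag{1.1}$$

The period is 1 if $\mu(1+\delta_{2s})<1$ [3, Theorem 3.3]. This condition never covers the default step size, for which the iterates are only known to approach a neighborhood of the target when the measurements are flawed. What they do in this neighborhood matters, because the natural stopping criterion is the repetition of a support.

Our question is which periods can occur for matrices with arbitrarily small restricted isometry constants. The answer is that all periods occur up to the bound (1.1), except for the value of the constant $e$. Section 2 reviews earlier work and isolates the mechanism behind long cycles. Section 3 proves the main results, Theorems 3.2 and 3.4. Section 4 shows that long cycles also occur for Gaussian matrices. All the examples are real, so they apply to the complex setting too.

## 2. The construction's rationale.

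In this section, we explain why long cycles are unexpected and how the least-squares step makes them possible.

We write $G=A^*A$ and $\mathbf b=A^*\mathbf y$. For a set $T$ of size $s$, let $\mathbf x(T)$ be the least-squares solution supported on $T$, and define the *proxy*

$$\mathbf u(T)=\mathbf x(T)+\mathbf b-G\mathbf x(T).$$

It agrees with $\mathbf x(T)$ on $T$. Started at $\mathbf x^0=0$, HTP first selects the $s$ largest entries of $\mathbf b$, and then moves from $T$ to the $s$ largest entries of $\mathbf u(T)$.

**2.1. Symmetric iterations.** Goles and Olivos [5] showed that threshold networks with symmetric weights, updated in parallel, have period 1 or 2. Their energy argument carries over to Iterative Hard Thresholding, which is HTP without the least-squares step. Indeed, the function

$$\mathcal E(\mathbf z,\mathbf z')=\tfrac12\|\mathbf z\|_2^2+\tfrac12\|\mathbf z'\|_2^2-\langle\mathbf z,(I-G)\mathbf z'\rangle-\langle\mathbf b,\mathbf z+\mathbf z'\rangle$$

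is symmetric, and that algorithm takes for $\mathbf x^{n+1}$ an $s$-sparse minimizer of $\mathcal E(\mathbf x^n,\cdot)$. In the absence of ties, $\mathcal E(\mathbf x^n,\mathbf x^{n+1})<\mathcal E(\mathbf x^{n-1},\mathbf x^n)$ unless $\mathbf x^{n+1}=\mathbf x^{n-1}$. So no periodic orbit has period above 2. When $G$ is close to the identity, the least-squares step is a small correction, and one would expect HTP to behave in the same way.

Later work on HTP has concentrated on error bounds and on the number of iterations needed for recovery [2, 7]. Eventual periodicity is noted again in [11], as a tool for proving finite convergence. Cycles are known for related active-set methods, such as an alternation between two sets for $\ell_0$-penalized least squares [8] and longer cycles for nonsymmetric complementarity problems [1]. Exponentially long cycles are known for threshold networks with asymmetric weights [9]. We know of no earlier example in which HTP has a period larger than 2.

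**2.2. A one-way rule.** Suppose that $s=1$ and that $G=I-C$, where $C=(c_{vw})$ is symmetric with zero diagonal. At the support $\{v\}$, the proxy has entries $b_w+c_{vw}b_v$. A large coupling $c_{vw}$ attracts the support from $v$ to $w$, but also from $w$ back to $v$. The next identity breaks this symmetry.

**LEMMA 2.1.** *Consider a directed graph whose vertices carry labels $t_v\in[-3,3]$ such that*

$$\Delta(v,w):=(t_v-t_w)(1+t_vt_w)>0\qquad\text{for every arc } v\to w.$$

*For small $\varepsilon>0$, set*

$$b_v=1+\varepsilon t_v,\qquad \tau_v=2-b_v+8\varepsilon b_v+\varepsilon^2(1-t_v^2).$$

*Set $c_{vw}=c_{wv}=(\tau_v-b_w)/b_v$ for each arc $v\to w$, and $c_{vw}=0$ for the other pairs. Then, for every arc $v\to w$,*

$$b_w+c_{vw}b_v=\tau_v,\qquad b_v+c_{vw}b_w=\tau_w-\varepsilon^3\,\frac{\Delta(v,w)}{b_v}. \tag{2.1}$$

*If $\varepsilon$ is below an absolute constant, then also $\tau_v\ge b_w+\varepsilon$ and $0\le c_{vw}\le15\varepsilon$ for all $v,w$.*

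*Proof.* Since $\Delta$ is antisymmetric, there are no loops and no opposite arcs, so the $c_{vw}$ are well defined. The first identity is their definition. For the second one, we compute

$$\begin{aligned}
b_v(\tau_w-b_v-c_{vw}b_w)&=\tau_wb_v-\tau_vb_w+b_w^2-b_v^2\\
&=(b_w-1)^2-(b_v-1)^2+\varepsilon^2\big[(1-t_w^2)b_v-(1-t_v^2)b_w\big]\\
&=\varepsilon^3\big[(1-t_w^2)t_v-(1-t_v^2)t_w\big]=\varepsilon^3\Delta(v,w).
\end{aligned}$$

The last claims follow from $\tau_v-b_w=(8-t_v-t_w)\varepsilon+O(\varepsilon^2)$. □

At any vertex, the successors thus have proxy $\tau_v$ and all the other vertices have a smaller one. The rule allows directed cycles, for instance the one with labels $2\to0\to-2\to2$.

A cycle of this kind can be checked by hand. Take $\mathbf b=(21,20,19)$, $c_{12}=0.05$, $c_{13}=0.0976$, and $c_{23}=0.1502$. Then $\delta_3<1/4$, and the period is 3:

| Support | $u_1$ | $u_2$ | $u_3$ |
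|---|---|---|---|
| $\{1\}$ | 21 | **21.05** | 21.0496 |
| $\{2\}$ | 22 | 20 | **22.004** |
| $\{3\}$ | **22.8544** | 22.8538 | 19 |

**2.3. From one index to $s$ indices.** We shall replace each vertex by a large class of columns. Lemma 2.1 then carries the whole support from one class to the next. Much weaker couplings choose the support within the next class, and they can be made to execute a program.

Using a clock to direct information through symmetric couplings is an old idea. It underlies the three-phase parametron [6] and the simulation of convergent asymmetric networks by symmetric ones [10]. Here the clock must be generated by the algorithm itself and must run forever, and the couplings must fit in few rows.

## 3. Theoretical justification.

In this section, we first show that HTP can simulate a finite machine, and we then apply this to two machines.

We say that $p$ is *realized with $m$ rows*, for given $N$, $s$, and $\delta$, if there are $A\in\mathbb R^{m\times N}$ with $\delta_{3s}(A)\le\delta$ and $\mathbf y\in\mathbb R^m$ such that HTP started at $\mathbf x^0=0$ has period $p$.

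We use two standard facts about a matrix with $m_0$ rows, at most $N$ columns, and independent symmetric entries $\pm1/\sqrt{m_0}$. Each holds with probability at least $3/4$.

- **(F1)** If $m_0\ge C\theta^{-2}s\ln N$, then $\delta_{3s}\le\theta$; see [4, Theorem 9.2].
- **(F2)** If $m_0\ge C\theta^{-2}s^2\ln N$, then distinct columns have inner products of modulus at most $\theta/(3s)$. This follows from Hoeffding's inequality and a union bound.

**3.1. Simulation of a machine.** A *machine* has a controller with states $\omega\in\Omega$ and $s-1$ cells holding letters $\sigma_\ell\in\Sigma$. It has a set $K$ of instructions and a set $R$ of answers. All these sets are finite. One step goes as follows.

1. The state $\omega$ designates a cell $\ell(\omega)$ and assigns an instruction $\kappa_\ell(\omega)\in K$ to each cell $\ell$. The cells other than $\ell(\omega)$ receive an *idle* instruction, which changes no letter.
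2. A cell $\ell$ that holds $\sigma$ and receives $\kappa$ computes an answer $\mathrm{ans}_\ell(\sigma,\kappa)\in R$ and changes its letter to $\mathrm{new}_\ell(\sigma,\kappa)$.
3. The controller moves to a state $\mathrm{next}(\omega,\rho)$, where $\rho$ is the answer of the cell $\ell(\omega)$.

If $s=1$, there are no cells and we take $|R|=1$. A *configuration* consists of the state and the letters, and an initial configuration is fixed. Suppose that the run contains at least $L$ distinct configurations. Its first $L$ configurations are then distinct, since nothing new appears after a repetition.

We introduce three classes $D,E,F$ of column indices. Each is a disjoint union of $s$ *tracks*:

| Class | Track $0$ | Track $\ell$, for $1\le\ell<s$ |
|---|---|---|
| $D$ | $\Omega$ | $\Sigma$ |
| $E$ | $\Omega$ | $\Sigma\times K$ |
| $F$ | $\Omega\times R$ | $\Sigma$ |

Let the $n$th configuration be $(\omega;(\sigma_\ell))$, and let $\rho$ be the answer read at that step. We associate with it three supports, each with one index per track:

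$$D_n=\big(\omega;(\sigma_\ell)\big),\qquad E_n=\big(\omega;(\sigma_\ell,\kappa_\ell(\omega))\big),\qquad F_n=\big((\omega,\rho);(\mathrm{new}_\ell(\sigma_\ell,\kappa_\ell(\omega)))\big).$$

Given $3\le p\le3L+2$, we write $p=3n_*+r-2$ with $1\le n_*\le L$ and $r\in\{2,3,4\}$. We add classes $O,P_1,\dots,P_r$ of exactly $s$ indices each. The *prescribed supports* are $O$, followed by endless repetitions of

$$P_1,\dots,P_r,\ D_1,E_1,F_1,\ D_2,E_2,F_2,\ \dots,\ D_{n_*}. \tag{3.1}$$

This list has $p$ terms and contains $P_1$ once, so the period is exactly $p$. The number of indices used is at most

$$N_0:=(2+|R|)\,|\Omega|+(2+|K|)(s-1)\,|\Sigma|+5s. \tag{3.2}$$

For $N\ge N_0$, the remaining indices form a *padding class*.

One more notion is needed. Let $\Phi$ have unit columns $\boldsymbol\varphi_j$ and satisfy $\delta_{3s}(\Phi)<1$, and put $Z=\Phi^*\Phi-I$. For $|T|\le s$, let $\mathbf z(T)$ be the vector supported on $T$ such that $\Phi^*\Phi\,\mathbf z(T)$ equals 1 on $T$. The *crosstalk* of $T$ is the vector

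$$\boldsymbol\chi(T):=Z\,\mathbf z(T).$$

Note that $z_i(T)=1-\chi_i(T)$ for $i\in T$.

**PROPOSITION 3.1.** *For each $\delta\in(0,1)$, there is $\theta_0\in(0,1/4]$, depending only on $\delta$, with the following property. In the above setting, suppose that $\Phi\in\mathbb R^{m'\times N}$ has unit columns, that columns from different classes are orthogonal, and that*

$$\delta_{3s}(\Phi)\le\theta_0,\qquad \|\boldsymbol\chi(T)\|_\infty\le\theta_0\quad\text{for every prescribed support } T.$$

*Then $p$ is realized with $m'+18s+10$ rows, and the supports selected by HTP are the prescribed ones.*

*Proof.* **The clock.** We apply Lemma 2.1 to the graph with arcs

$$O\to P_1\to\dots\to P_r\to D,\qquad D\to E\to F\to D,\qquad D\to P_1,$$

and with labels

$$t_O=3,\qquad t_{P_i}=\frac{2(r-i)}{r-1},\qquad t_D=-2,\qquad t_E=2,\qquad t_F=0.$$

Every arc has $\Delta\ge2/3$, and every vertex has at most four neighbors. The only vertex with two successors is $D$, and these successors have the same label.

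**The program.** For each arc $v\to w$, we define a matrix $(W_{ji})_{j\in w,\,i\in v}$. Given a prescribed support $T\subseteq v$ and weights $x_i\in[1/2,3/2]$, we call $\sum_{i\in T}W_{ji}x_i$ the *penalty* of $j$. We shall arrange the following property.

> **(P)** Whatever the weights, the indices of the next prescribed support have strictly smaller penalties than all other indices in the successors of $v$.

We identify all finite sets with sets of integers. A *channel* is a function $f$ defined on one track of $v$. To make $j$ *require* $f=\alpha$, we add $(f(i)-\alpha)^2$ to $W_{ji}$ for every $i$ in that track. Since $T$ has one index per track, the penalty of $j$ is zero if $T$ meets all its requirements and is positive otherwise. The requirements are as follows.

- On $D\to E$, the index $\omega'$ requires $\omega=\omega'$. The index $(\sigma',\kappa')$ of track $\ell$ requires $\sigma_\ell=\sigma'$ and $\kappa_\ell(\omega)=\kappa'$.
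- On $E\to F$, the index $(\omega',\rho')$ requires $\omega=\omega'$ and, if $s>1$, that $\mathrm{ans}_{\ell(\omega')}=\rho'$. The index $\sigma'$ of track $\ell$ requires $\mathrm{new}_\ell=\sigma'$.
- On $F\to D$, the index $\omega'$ requires $\mathrm{next}=\omega'$. The index $\sigma'$ of track $\ell$ requires $\sigma_\ell=\sigma'$.

From $D_n$, $E_n$, and $F_n$, the indices of zero penalty along these arcs form $E_n$, $F_n$, and $D_{n+1}$, respectively. Each of the three matrices uses at most $2s$ channels. Since $(f-\alpha)^2$ lies in the span of $1,f,f^2$, each has rank at most $6s$.

On $D\to P_1$, we set $W_{ji}=-1/s$ for $i\in D_{n_*}$ and $W_{ji}=4-1/s$ otherwise. The penalty is negative if $T=D_{n_*}$. It is at least $2-3/2>0$ if $T=D_n$ with $n<n_*$.

On $P_r\to D$, we set $W_{ji}=0$ for $j\in D_1$ and $W_{ji}=1$ otherwise. On the remaining arcs, the target class has exactly $s$ elements and we set $W=0$. Property (P) now holds.

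We factor each of these matrices through its own block of coordinates. This gives vectors $\boldsymbol\psi_j\in\mathbb R^{18s+2}$ such that $\langle\boldsymbol\psi_i,\boldsymbol\psi_j\rangle=W_{ji}$ whenever $i\in v$, $j\in w$, and $v\to w$.

**The matrix.** Put $d=100\varepsilon$. The matrix $dI-C$ has order at most 8 and is strictly diagonally dominant. It is therefore the Gram matrix of linearly independent vectors $\mathbf p_v\in\mathbb R^8$, and there is $\mathbf y_0$ with $\langle\mathbf p_v,\mathbf y_0\rangle=b_v$ for all $v$. For $\eta\ge0$, we define the columns of $A$ and the data by

$$\mathbf a_j=\Big(\frac{\mathbf p_v}{\sqrt s},\ \sqrt{1-d}\,\boldsymbol\varphi_j,\ \sqrt\eta\,\boldsymbol\psi_j\Big)\quad(j\in v),\qquad \mathbf y=(\sqrt s\,\mathbf y_0,0,0).$$

The padding columns are $(0,\boldsymbol\varphi_j,0)$. We set $\theta_0=\varepsilon^4$. All implied constants below are absolute.

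Suppose first that $\eta=0$. The first block of coordinates contributes entries $O(\varepsilon/s)$ to $G$, so that

$$\delta_{3s}(A)\le O(\varepsilon)+d+\theta_0=O(\varepsilon).$$

Let $T\subseteq v$ be a prescribed support, and let a bar denote the average over $T$. On $T$, the vector $G\mathbf z(T)$ is constant and equal to $1-d+d\bar z$. Hence

$$\mathbf x(T)=\frac{b_v}{1-d+d\bar z}\,\mathbf z(T),\qquad x_i(T)=b_v+O(\varepsilon^4)\quad(i\in T).$$

For $j$ in a class $w\ne v$ of the graph, we have $u_j(T)=b_w+c_{vw}\bar x$. For $j\in v\setminus T$, we have $u_j(T)=b_v-d\bar x-(1-d)(Z\mathbf x(T))_j$. In view of (2.1), we obtain

$$u_j(T)=O(\varepsilon^4)+\begin{cases}
\tau_v, & j\in w,\ v\to w,\\
\tau_v-\varepsilon^3\Delta(w,v)/b_w, & j\in w,\ w\to v,\\
b_w, & j\in w\ne v,\ w\text{ not adjacent to } v,\\
b_v, & j\in T,\\
(1-d)\,b_v, & j\in v\setminus T.
\end{cases}$$

The proxy vanishes on the padding class. We fix $\varepsilon$, depending only on $\delta$, small enough to ensure the following:

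- $\delta_{3s}(A)<\delta$;
- $1/2<x_i(T)<3/2$ for $i\in T$;
- the proxy entries in the successors of $v$ are positive and strictly exceed the moduli of all other entries.

There are finitely many prescribed supports, so these strict inequalities persist for small $\eta>0$. For such $\eta$, and for $j\in w$ with $v\to w$, we have exactly

$$u_j(T)=b_w+c_{vw}\bar x-\eta\sum_{i\in T}W_{ji}\,x_i(T).$$

The term $b_w+c_{vw}\bar x$ is the same for all successors $w$, because they have the same label. By (P), the algorithm moves from $T$ to the next prescribed support. Finally, $(A^*\mathbf y)_j=b_v$ for $j\in v$, and $O$ has the strictly largest label, so $S^1=O$. □

No tie occurs at any selection, so these cycles survive small perturbations of $A$ and $\mathbf y$.

The periods 1 and 2 are easily obtained. For $p=1$, take $\mathbf y=0$. For $p=2$, take two orthonormal groups of $s$ columns with all cross inner products equal to $-3\varepsilon/s$, and let $\mathbf b$ equal $1+\varepsilon$ on the first group and $1$ on the second. The support then alternates between the groups. The other $N-2s$ columns are taken from (F1), in an orthogonal block, for a total of $O(\delta^{-2}s\ln N)$ rows.

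**3.2. All periods up to the pigeonhole bound.** The first machine is a counter.

**THEOREM 3.2.** *Let $\delta\in(0,1)$ and $N\ge17s$. Every integer*

$$1\le p\le\Big(\frac N{17s}\Big)^s$$

*is the period of HTP, started at $\mathbf x^0=0$, for some $\mathbf y\in\mathbb R^m$ and some $A\in\mathbb R^{m\times N}$ with*

$$\delta_{3s}(A)\le\delta,\qquad m\le\min\{N,\ C_\delta\,s^2\ln N\}.$$

*Proof.* Let $q=\lceil N/(17s)\rceil$ and $\Sigma=\mathbb Z_q$. The only non-idle instruction adds 1 to a cell and answers whether the result is 0.

The controller has $q$ counting states, through which it passes in order while leaving the cells idle. It also has one carry state per cell. After the last counting state, it increments the cells $1,2,\dots$ until a result is nonzero or no cell is left. It then returns to the first counting state. The run contains all $q^s$ combinations of a counting state with a content of the cells.

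Since $|\Omega|=q+s-1$ and $|K|,|R|\le2$, formula (3.2) gives

$$N_0\le4qs+9s\le\tfrac4{17}N+13s\le N.$$

We give each of the at most nine classes its own block of coordinates, and we choose its columns by (F2) with $\theta=\theta_0$. Every entry of $Z$ then has modulus at most $\theta_0/(3s)$. Row sums show that $\delta_{3s}(\Phi)\le\theta_0$ and, for every $T$ of size $s$, that $\|\mathbf z(T)\|_\infty\le2$ and $\|\boldsymbol\chi(T)\|_\infty\le\theta_0$.

Proposition 3.1 now realizes every $3\le p\le3q^s+2$ with at most $C_\delta s^2\ln N$ rows. Projecting $\mathbf y$ onto the column space of $A$ and working in an orthonormal basis of that space changes neither $G$ nor $\mathbf b$. Hence $N$ rows also suffice. □

Together with (1.1), this determines the largest period $p_{\max}$ among matrices with $\delta_{3s}\le\delta$ up to a factor exponential in $s$ alone:

$$\ln p_{\max}=s\ln(N/s)+O(s),$$

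where the implied constant does not depend on $\delta$.

**3.3. Long cycles with the optimal number of measurements.** With only $O(s\ln N)$ random rows, most supports have small crosstalk, but we can no longer guarantee this for all of them. The proportion of exceptions is only bounded by a negative power of $N$, which is of no use for an orbit of length $N^{cs}$. We get around this with a machine that measures the crosstalk of its own support and turns back when it grows too large. The next lemma shows that it has time to do so.

**LEMMA 3.3.** *Suppose that $\delta_{3s}(\Phi)\le\theta\le1/4$. Let $T$ and $T'$ have size at most $s$, with symmetric difference $\{i\}$. If $|\chi_i(T)|\le1$, then*

$$\|\boldsymbol\chi(T')-\boldsymbol\chi(T)\|_\infty\le3\theta.$$

*Proof.* Write $\mathbf z=\mathbf z(T)$ and $\mathbf z'=\mathbf z(T')$. If $T'=T\cup\{i\}$, then

$$(I+Z_{T'T'})(\mathbf z'-\mathbf z)=(1-\chi_i(T))\,\mathbf e_i,$$

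so $\|\mathbf z'-\mathbf z\|_2\le2/(1-\theta)\le3$. If $T'=T\setminus\{i\}$, then $|z_i|\le2$ and

$$(I+Z_{T'T'})(\mathbf z'-\mathbf z_{T'})=z_iZ_{T'i},$$

so $\|\mathbf z'-\mathbf z\|_2\le2+2\theta/(1-\theta)\le3$. In both cases, the result follows because each row of $Z$, restricted to $T\cup T'$, has norm at most $\theta$. □

**THEOREM 3.4.** *For $\delta,\gamma\in(0,1)$, there is $C=C(\delta,\gamma)$ such that the following holds whenever $N\ge(2s)^C$. Every integer*

$$1\le p\le N^{(1-\gamma)s}$$

*is the period of HTP, started at $\mathbf x^0=0$, for some $\mathbf y\in\mathbb R^m$ and some $A\in\mathbb R^{m\times N}$ with*

$$\delta_{3s}(A)\le\delta,\qquad m\le C\,s\ln(N/s).$$

*Proof.* Taking $C\ge2$ gives $\ln N\le2\ln(N/s)$. If $s$ is bounded in terms of $\delta$ and $\gamma$, the result follows from Theorem 3.2, so we assume that $s$ is large. We set

$$\theta=\theta_0/12,\qquad k=\lceil(1-\gamma/2)s\rceil,\qquad q=\lceil N^{1-\gamma/2}\rceil,\qquad m_0=\lceil C_1\theta^{-2}s\ln N\rceil,$$

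where $C_1$ is a large absolute constant. We may assume that $kq\le N$.

**Most words have small crosstalk.** Let $\Phi_0$ be a random matrix with $m_0$ rows and entries $\pm1/\sqrt{m_0}$, whose columns are indexed by $\{1,\dots,k\}\times\{1,\dots,q\}$. Until the last step of the proof, $Z$ and $\boldsymbol\chi$ refer to $\Phi_0$. We identify a *word* $(\sigma_1,\dots,\sigma_h)\in\{1,\dots,q\}^h$, $0\le h\le k$, with the set of pairs $(\ell,\sigma_\ell)$.

Fix a word $T$ and an index $j$, and put $T_j=T\setminus\{j\}$. We have

$$\chi_j(T_j)=\langle\boldsymbol\varphi_j,\Phi_0\mathbf z(T_j)\rangle.$$

The second vector is independent of $\boldsymbol\varphi_j$, and its squared norm is at most $2s$ when $\|Z_{T_jT_j}\|_{2\to2}\le\theta$. Conditioning on the columns in $T_j$ and applying Hoeffding's inequality yields

$$\mathbb P\big(\delta_{3s}(\Phi_0)\le\theta\ \text{ and }\ \max_j|\chi_j(T_j)|>\theta\big)\le2N\exp\Big(-\frac{\theta^2m_0}{4s}\Big)\le\frac1{8s}.$$

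When $\delta_{3s}(\Phi_0)\le\theta$ and $\max_j|\chi_j(T_j)|\le\theta$, Lemma 3.3 gives $\|\boldsymbol\chi(T)\|_\infty\le4\theta$. We sum over the prefixes of a word, average over the words, and use Markov's inequality together with (F1). This produces a matrix $\Phi_0$, fixed from now on, with $\delta_{3s}(\Phi_0)\le\theta$ and such that

$$\text{at least } q^k/2 \text{ words of length } k \text{ have } \|\boldsymbol\chi(T)\|_\infty\le4\theta \text{ for each of their prefixes } T. \tag{3.3}$$

**A test that needs little memory.** The Neumann series gives

$$\chi_j(T)=\sum_{h\ge1}(-1)^{h-1}\sum_{i_1,\dots,i_h\in T}Z_{ji_1}Z_{i_1i_2}\cdots Z_{i_{h-1}i_h}. \tag{3.4}$$

Let $\tilde\chi_j(T)$ be obtained by keeping the terms with $h\le\lceil\log_2s\rceil$ and rounding the entries of $Z$ to the nearest multiples of $s^{-2}$.

The $h$th term of (3.4) is $\pm Z_{jT}Z_{TT}^{h-1}\mathbf 1$, of modulus at most $\theta^h\sqrt s$, so the truncation costs at most $1/\sqrt s$. The rounding changes $Z_{jT}$ and $Z_{TT}$ by at most $1/s$ in norm, so it costs at most $\sum_h h2^{1-h}/\sqrt s=4/\sqrt s$. For large $s$, we thus have $|\tilde\chi_j(T)-\chi_j(T)|\le\theta$.

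We call $T$ *accepted* if $\max_j|\tilde\chi_j(T)|\le5\theta$. Then

$$\|\boldsymbol\chi(T)\|_\infty\le4\theta\ \Longrightarrow\ T\text{ is accepted}\ \Longrightarrow\ \|\boldsymbol\chi(T)\|_\infty\le6\theta. \tag{3.5}$$

Given access to the rounded entries, $\tilde\chi_j(T)$ can be evaluated exactly with $O(\ln^2s)$ bits of work space. One runs through the tuples of positions in the word, each of which takes $O(\ln^2s)$ bits. After multiplication by $s^{2\lceil\log_2s\rceil}$, all products and partial sums are integers with $O(\ln^2s)$ bits.

**The machine.** The alphabet consists of $1,\dots,q$ and a blank. The first $k$ cells hold a word followed by blanks. The other cells, of which there are at least $\gamma s/4$, only hold the letters 1 and 2 and serve as a binary work tape. This tape is long enough for the test when $s$ is large.

A bounded number of instructions serve to read or write a bit, write a blank, increment a letter, and compare a letter with $q$. In addition, for each row number $\nu\le m_0$, one instruction makes a cell $\ell\le k$ holding $\sigma$ answer the sign of the $\nu$th entry of $\boldsymbol\varphi_{(\ell,\sigma)}$.

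Starting from the empty word, the machine performs a depth-first search:

1. It tests the current word.
2. If the word is accepted and shorter than $k$, it appends the letter 1 and returns to step 1.
3. Otherwise, it deletes the trailing letters equal to $q$, one at a time. If no letter remains, it idles forever. If some remain, it increments the last one and returns to step 1.

The controller stores the length of the word, the current index $j$, and the position of the head on the work tape. To compute a rounded entry of $Z$, it also stores up to two cell numbers, a row number, a partial sum in $\{-m_0,\dots,m_0\}$, and the result. The matrix $\Phi_0$ is built into the transition tables. Since $j$ takes $kq$ values and $s\le m_0$, we have $|\Omega|\le q\,m_0^{O(1)}$, $|K|=m_0+O(1)$, and $|R|=O(1)$. By (3.2), it follows that

$$N_0\le q\,m_0^{O(1)}\le N$$

when $N\ge(2s)^C$ and $C$ is large enough.

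By (3.3) and (3.5), the search visits at least

$$q^k/2\ge\tfrac12N^{(1-\gamma/2)^2s}\ge N^{(1-\gamma)s}$$

words, so the run contains at least this many configurations. Moreover, every word held during the run is accepted or extends an accepted word by one letter. By (3.5) and Lemma 3.3, its crosstalk is at most $9\theta$ in the maximum norm. It is at most $12\theta$ after the removal of any one index.

**The choice of $\Phi$.** Different classes are placed in orthogonal spaces. Within each of $D,E,F$, we use three orthogonal blocks. In the class $E$, the first two blocks only receive indices carrying the idle instruction.

- A letter $\sigma\in\{1,\dots,q\}$ in a cell $\ell\le k$ receives the column $\boldsymbol\varphi_{(\ell,\sigma)}$ of $\Phi_0$.
- The blanks in these cells and the bits on the work tape, at most $2s$ indices in all, receive orthonormal vectors.
- All other indices receive the columns of a matrix given by (F1).

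The classes $O,P_1,\dots,P_r$ receive orthonormal vectors, and the padding class receives a matrix given by (F1). The resulting $\Phi$ has $O(m_0)$ rows and satisfies $\delta_{3s}(\Phi)\le\theta$.

The crosstalk of a prescribed support can be computed block by block. It is at most $12\theta$ in the first block and vanishes in the orthonormal blocks. The third block contains at most two indices of the support, those of the controller and of the designated cell. Applying Lemma 3.3 twice, starting from the empty set, bounds the crosstalk there by $6\theta$. Since $12\theta=\theta_0$, Proposition 3.1 completes the proof. □

**3.4. Other step sizes.** If $\mu(1+\delta)<1$, then HTP$^\mu$ has period 1 for every matrix with $\delta_{3s}\le\delta$, by [3, Theorem 3.3]. All the periods found above appear as soon as this threshold is crossed.

**COROLLARY 3.5.** *If $\mu(1+\delta)>1$, then Theorems 3.2 and 3.4 hold for HTP$^\mu$, with constants $C_\delta$ and $C$ that may also depend on $\mu$.*

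*Proof.* The case $p=1$ is covered by $\mathbf y=0$. In all our other examples, consecutive supports are disjoint. The step size multiplies the proxy by $\mu$ off the current support and leaves it unchanged on the support. For $\mu\ge1$, the selected supports are therefore the same.

If $1<1/\mu<1+\delta$, choose $\delta'\le\delta$ with $(1+\delta')/\mu\le1+\delta$, and take an example $(A,\mathbf y)$ for $\delta'$. Then $\delta_{3s}(A/\sqrt\mu)\le\delta$, and HTP$^\mu$ applied to $(A/\sqrt\mu,\mathbf y/\sqrt\mu)$ coincides with HTP applied to $(A,\mathbf y)$. □

## 4. Gaussian matrices.

The matrices of Section 3 were designed to produce cycles. In this section, the matrix is Gaussian, the sparse vector is fixed in advance, and only the measurement error is chosen.

**THEOREM 4.1.** *There is an absolute constant $\alpha>0$ with the following property. Let $m\le N\le\exp(m^{1/4})$ and $1\le s\le\sqrt m$, and let $\mathbf x\in\mathbb R^N$ have exactly $s-1$ nonzero entries. Let $A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries. Then the following holds with probability tending to 1 as $m\to\infty$.*

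*For every odd $p$ with $3\le p\le m^\alpha$, there are vectors $\mathbf e$ of arbitrarily small norm such that HTP, with sparsity level $s$ and data $\mathbf y=A\mathbf x+\mathbf e$, has period $p$ from every $s$-sparse starting point.*

**4.1. Odd cycles of columns.** We begin with a deterministic statement for $s=1$. The Gram matrix is now given, so the direction of travel must come from the choice of $\mathbf b$ alone.

**LEMMA 4.2.** *Let $H$ be the Gram matrix of vectors $\mathbf h_j$, of which $p$ are indexed by $J=\mathbb Z_p$, with $p\ge3$ odd. Suppose that, for some $0<c\le1/100$,*

1. *all entries of $H-I$ have modulus at most $1/(20p)$;*
2. *$c_i:=-H_{i,i+1}$ lies in $[c,\,c+c/(100p)]$ for $i\in J$;*
3. *the entries of $H_{JJ}-I$ at all pairs other than $(i,i\pm1)$ have modulus at most $c/4$;*
4. *the operator $(\Lambda\mathbf b)_i=b_{i+1}-b_{i-1}+d_ib_i$ on $\mathbb R^J$, where $d_i=(c_i-c_{i-1})/H_{ii}$, is invertible.*

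*Then there is $\mathbf e\in\operatorname{span}\{\mathbf h_i:i\in J\}$ such that HTP with columns $\mathbf h_j$, data $\mathbf e$, and sparsity level 1 has period $p$, whatever support it starts from.*

*Proof.* Since $p$ is odd, steps of length 2 run through all of $\mathbb Z_p$. For any $\mathbf r\in\mathbb R^J$ of mean zero, the equations $\beta_{i+1}-\beta_{i-1}=r_i$ and $\beta_0=0$ therefore have a unique solution $\boldsymbol\beta=\mathcal R\mathbf r$, and $\|\mathcal R\mathbf r\|_\infty\le p\|\mathbf r\|_\infty$.

Let $\Pi$ denote subtraction of the mean. Since $|d_i|\le c/(50p)$, the map

$$\boldsymbol\beta\mapsto-\mathcal R\,\Pi\big(d_i(1+\beta_i)\big)_{i\in J}$$

is a contraction of ratio at most $c/25$ in the maximum norm. Its fixed point satisfies $\|\boldsymbol\beta\|_\infty\le c/20$. With $\mathbf b=\mathbf 1+\boldsymbol\beta$, we have $\Lambda\mathbf b=\lambda\mathbf 1$ for some $\lambda$, and $\lambda\ne0$ by condition 4.

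Set $\mathbf e=\sum_{i\in J}(H_{JJ}^{-1}\mathbf b)_i\mathbf h_i$. Then $\langle\mathbf h_i,\mathbf e\rangle=b_i$ for $i\in J$, and condition 1 gives $|\langle\mathbf h_j,\mathbf e\rangle|\le0.06$ for $j\notin J$. At a support outside $J$, the proxy exceeds $0.9$ on $J$ and has modulus below $0.1$ elsewhere. So the next support lies in $J$.

At a support $\{i\}\subseteq J$, the least-squares coefficient $b_i/H_{ii}$ lies within $c/3$ of 1. The proxy is then at least $1+c/2$ at $i\pm1$, and has modulus at most $1+c/3$ elsewhere. Furthermore,

$$u_{i+1}-u_{i-1}=(\Lambda\mathbf b)_i=\lambda.$$

The algorithm thus always moves to $i+1$ if $\lambda>0$, and always to $i-1$ if $\lambda<0$. □

**4.2. Proof of Theorem 4.1.** We first reduce to sparsity level 1. Since $s\ln N=o(m)$, we have $\delta_{3s}(A)\le1/2$ with probability tending to 1 [4, Theorem 9.2]. In this case, [3, Theorem 3.8] provides absolute constants $\rho<1$ and $C$ such that

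$$\|\mathbf x^n-\mathbf x\|_2\le\rho^n\|\mathbf x^0-\mathbf x\|_2+C\|\mathbf e\|_2.$$

With $S=\operatorname{supp}(\mathbf x)$ and $\mathbf e$ small enough, it follows that $S^n=S\cup\{j_n\}$ for all large $n$.

For $j\notin S$, let $\mathbf h_j$ be the projection of $\mathbf a_j$ onto the orthogonal complement of the range of $A_S$. If $\mathbf e$ lies in this complement, then

$$x^n_{j_n}=\frac{\langle\mathbf h_{j_n},\mathbf e\rangle}{\|\mathbf h_{j_n}\|_2^2},\qquad \mathbf y-A\mathbf x^n=\mathbf e-x^n_{j_n}\mathbf h_{j_n}.$$

So $(j_n)$ eventually follows HTP with columns $\mathbf h_j$, data $\mathbf e$, and sparsity level 1. The supports in this iteration are unaffected by rescaling $\mathbf e$. It remains to verify the hypotheses of Lemma 4.2. Given $A_S$, the $\mathbf h_j$ are independent Gaussian vectors of covariance $I/m$ in dimension $m-s+1$.

*Condition 1.* With probability tending to 1, all entries of $H-I$ are $O(\sqrt{\ln N/m})=O(m^{-3/8})$. This suffices for all $p\le m^{1/4}$.

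*Condition 4.* This holds almost surely for every ordered $p$-tuple of distinct columns, provided that the rational function $\det\Lambda$ of these columns is not identically zero. When all the $d_i$ vanish, both kernels of $\Lambda$, left and right, are spanned by $\mathbf 1$. Hence

$$\det\Lambda=a_p\sum_id_i+O\big(\max_id_i^2\big),\qquad a_p\ne0.$$

This is nonzero if $H_{11}\ne H_{22}$, if $c_1\ne0$ is small, and if the other $c_i$ vanish.

*Conditions 2 and 3.* Put $c=C_2\sqrt{\ln p/m}$, with $C_2$ a large absolute constant. We split the columns into $p$ pools of size at least $N/(4p)$ and choose the vectors of the cycle in order, one from each pool.

Suppose that the vectors chosen so far satisfy conditions 2 and 3. Let $\mathbf h$ be a candidate from the next pool, and let $V$ be the span of its already chosen neighbors in the cycle, so that $\dim V\le2$.

After multiplication by $\sqrt m$, the inner products of $\mathbf h$ with these neighbors form a centered Gaussian vector with covariance between $I/2$ and $2I$. Condition 2 asks this vector to lie in a cube of side at least $1/(100p)$, within distance $O(C_2\sqrt{\ln p})$ of the origin. This has probability at least $p^{-C_3}$ for an absolute constant $C_3$. On this event, $\|P_V\mathbf h\|_2\le3c$. We also have $\|P_V\mathbf h_i\|_2\le3c$ for each chosen vector $\mathbf h_i$ that is not a neighbor.

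The component $\mathbf h'=\mathbf h-P_V\mathbf h$ is independent of that event, and $\mathbb E\|\mathbf h'\|_2^2=1-O(m^{-1/2})$ because $s\le\sqrt m$. For $C_2$ large enough, Gaussian and chi-square tail bounds show that, with probability at least $1/2$,

$$\big|\|\mathbf h'\|_2^2-1\big|\le c/8,\qquad|\langle\mathbf h',\mathbf h_i\rangle|\le c/8\quad\text{for all chosen }\mathbf h_i.$$

For large $m$, we have $c\le1/100$, so that $9c^2\le c/8$, and condition 3 follows.

Each candidate is thus suitable with probability at least $p^{-C_3}/2$, independently of the other candidates in its pool. The probability that the selection fails for some $p\le m^\alpha$ is at most

$$\sum_{p\le m^\alpha}p\,\exp\Big(-\frac N{8p^{C_3+1}}\Big).$$

This tends to 0 for $\alpha=\min\{1/4,\,1/(2C_3+2)\}$. □

## 5. Conclusion.

We have shown that the pigeonhole bound on the period of Hard Thresholding Pursuit is sharp up to the constant in its base, however small the restricted isometry constant is. The periods obtained are summarized below.

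| | Upper bound | Theorem 3.2 | Theorem 3.4 | Theorem 4.1 |
|---|---|---|---|---|
| Matrix | any | designed | designed | Gaussian |
| Rows | any | $\min\{N,O(s^2\ln N)\}$ | $O(s\ln(N/s))$ | $m\ge\max\{s^2,\ln^4N\}$ |
| Periods | at most $(eN/s)^s$ | all up to $(N/(17s))^s$ | all up to $N^{(1-\gamma)s}$ | odd, up to $m^\alpha$ |

In particular, no condition of the form $\delta_{3s}\le\delta$ guarantees convergence for all data at the default step size. Nor does such a condition make cycle detection an efficient stopping rule in the worst case. The recovery guarantees of [3] are unaffected, since the cycles take place within their error bound. The margins in our examples are also small, of order $\varepsilon^3$ in (2.1), which is consistent with the rarity of nonconvergence reported in [3].

We have not determined the exact largest period, nor its size for $m\asymp s\ln(N/s)$ when $N$ is below the power of $s$ required in Theorem 3.4. For Gaussian matrices, we leave open the existence of long even periods and of periods superpolynomial in $N$.
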